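# On Almost Global Convergence under Point-wise Barrier-Based Control of Systems with Bracket-Generating Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one fixed controller, which reads a barrier function only at the current state, can avoid undesired attractors for all obstacles. We consider smooth control-affine systems on $\mathbb R^n$, $n\ge2$, that have either a proper control Lyapunov function with a regular nominal controller, or a drift that the input can cancel. Suppose that the input fields and their Lie brackets of length at most $r$ span the state space. We construct a single static formula in the state and the derivatives of the barrier function up to order $r$. For safety sets with compact smooth boundary of any shape, it steers almost every state in the safe component of the origin safely to the origin. In the Lyapunov case, a strict control barrier function keeps all trajectories from that component safe. The input may be unbounded near the boundary, but if the drift can be cancelled, the barrier inequality and input bounds can be enforced as well. Conversely, in the Lyapunov case and under constant-rank and accessibility assumptions, the bracket condition is necessary for handling all such safety sets from local information, even with memory, switching or time variation. The construction uses a countable dense family of functions and is not in closed form.

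*Key words:* Control barrier functions; Almost global stabilization; Underactuated systems; Density functions

## 1 Introduction

Control barrier functions (CBFs) owe much of their use to modularity. A control Lyapunov function (CLF) is designed without regard to the obstacles, and the safe states are described by a function $h$. A quadratic program (QP) then combines the two from their values and derivatives at the current state [1].

The price is convergence: the QP can create asymptotically stable equilibria away from the origin [2]. Tan and Dimarogonas [3] located these equilibria without any rank condition on the input matrix, and modified the program to remove those in the interior of the safety set. They noted that boundary equilibria and other attractors may remain. They left almost global convergence as an open problem, suggesting hybrid or time-varying designs. Limit cycles have since been found in safety filters [4, 5].

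Existing remedies restrict the obstacles, use more information, or guarantee less. Universal formulas such as [6] need the CLF and the CBF to be compatible, and bounded obstacles rule out strict compatibility [7]. Navigation functions [8] are built from the whole safety set. Circulation constraints [9] address the equilibria, but not general recurrent motion. The method of [10] looks ahead along the obstacle boundary and does not cover maze-like environments. The density-based design in [11] is tuned to each obstacle, and bug algorithms [12] use memory and full actuation in the plane. For driftless underactuated systems, smooth asymptotic stabilization is obstructed [13], while smooth almost global stabilization is possible when the whole problem is known in advance [14].

In this paper we give a condition under which the open problem has a solution that is still static and modular: the input fields should be bracket generating. The condition holds for fully actuated systems, and also for unicycles, cars, chained systems, and such systems with drift. We assume throughout that the safety set has a compact smooth boundary.

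- Theorem 1 gives one point-wise controller that achieves safe convergence from almost every state in the safe component of the origin. It needs the bracket condition and either a CLF or a cancellable drift.
- Theorem 2 adds the CBF inequality and input bounds when the drift can be cancelled. Corollary 1 treats force-controlled driftless vehicles in compact workspaces.
- Theorem 3 shows that the bracket condition is necessary for accessible systems with a CLF and an input Lie algebra of constant rank, even if memory is allowed. Here $h$ need not be a CBF; Example 3 shows the same obstruction with strict CBFs.

These are existence results, and we make no claim of practical efficiency.

Several ingredients come from earlier work. Density functions are due to Rantzer [15], and the use of the flux as a design variable to [16]. Modulating a vector potential by the distance to an obstacle is known in computer graphics [17], and sweeping through a dense family of controllers in adaptive control [18]. Lemma 1 is an instance of algebraic solvability in the sense of Gromov [19] and Coron [20]; a non-local relative is the nonholonomic Moser theorem [21]. The main step here is to combine these ideas so that the sweep is indexed by the value of $h$ and is carried out with the available inputs, while unsuccessful members of the family create no attractor.

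## 2 Preliminary

*Notation:* We write $[a]_\pm=\max\{\pm a,0\}$. Smooth means $C^\infty$. Compact hypersurfaces are smooth and have no boundary, and integrals over them use surface measure. The Lie bracket is $[X,Z]=(DZ)X-(DX)Z$, and $X\wedge Z=XZ^\top-ZX^\top$. For a matrix field $A$, let $(\operatorname{Div}A)_i=\sum_j\partial_jA_{ij}$. If $A$ is skew-symmetric, then $\operatorname{Div}A$ has zero divergence and zero flux through every compact hypersurface. For a scalar function $a$, the product rule gives

$$\operatorname{Div}(a\,X\wedge Z)=\operatorname{div}(aZ)X-\operatorname{div}(aX)Z-a[X,Z].\tag{1}$$

We use two standard facts. A compact connected hypersurface in $\mathbb R^n$ bounds a compact domain [23]. On a connected open set, a smooth compactly supported function with zero integral is the divergence of a smooth compactly supported field [24].

Consider the system

$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\ u\in\mathbb R^m,\ n\ge2,\tag{2}$$

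with $f$ and $g=(g_1,\dots,g_m)$ smooth. Let $\Delta(x)$ be the span at $x$ of the brackets $[g_{i_1},[g_{i_2},\dots,g_{i_l}]]$ of all lengths $l\ge1$. Given a nominal controller $u_{nom}$, put $f'=f+gu_{nom}$. Each result states which of the following assumptions it uses.

**Assumption 1 (CLF).** There are a smooth, proper, positive definite $V$, a class $\mathcal K$ function $\gamma$, and a locally Lipschitz $u_{nom}$, smooth away from the origin, such that $L_{f'}V\le-\gamma(V)$.

**Assumption 2 (Cancellable drift).** There is a smooth $u_0$ with $f+gu_0=0$.

**Assumption 3 (Bracket generation).** For some $r$, the brackets of $g_1,\dots,g_m$ of length at most $r$ span $\mathbb R^n$ at every point.

Fix $\varepsilon>0$.

**Definition 1.** A smooth $h:\mathbb R^n\to\mathbb R$ is *admissible* if $0$ is a regular value, $h(0)>\varepsilon$, and $\{0\le h\le\varepsilon\}$ is compact. Its safety set is $\mathcal C=\{h\ge0\}$, and $U$ denotes the component of $\operatorname{Int}(\mathcal C)$ containing the origin. We call $h$ *strict* if $L_fh>0$ at every point of $\partial\mathcal C$ where $L_gh=0$.

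A CBF that satisfies either condition of [3, Proposition 4] is strict. No state outside $U$ can reach the origin within $\operatorname{Int}(\mathcal C)$.

**Definition 2.** A controller is *point-wise of order $r$* if it is one fixed function of $x$ and of the derivatives of $h$ at $x$ of orders $0,\dots,r$, and is locally Lipschitz on $\operatorname{Int}(\mathcal C)$ for each admissible $h$.

A deterministic strategy, possibly with memory, switching or time dependence, is *local* if the following holds. Whenever $h_1=h_2$ on an open set and the trajectory for $h_1$ stays in that set during $[0,t]$, the trajectory for $h_2$ from the same initial state coincides with it on $[0,t]$.

A strategy is *complete* if, for every admissible $h$, its trajectory stays in $\mathcal C$ and converges to the origin from almost every state from which some input achieves convergence within $\operatorname{Int}(\mathcal C)$.

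Point-wise controllers are local.

### 2.1 Quadratic program formulation

Let $\alpha$ be a locally Lipschitz extended class $\mathcal K$ function. The controller of [3] minimizes $|u-u_{nom}|^2+p\delta^2$ subject to $L_fV+L_gVu+\gamma(V)\le\delta$ and

$$L_fh+L_ghu+\alpha(h)\ge0.\tag{3}$$

Its solution has the form $u=u_{nom}-\lambda_1L_gV^\top+\lambda_2L_gh^\top$ with $\lambda_1,\lambda_2\ge0$. Tuning cannot make it complete.

**Example 1.** Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=-x_3+x_1u_2-x_2u_1,\tag{4}$$

with $V=|x|^2/2$ and $u_{nom}=-(x_1,x_2)$, so that $f'=-x$. Let $\theta$ be smooth, with $\theta=0$ on $(-\infty,1]$, $\theta'>0$ on $(1,2)$, and $\theta=2$ on $[2,\infty)$. Put $R=x_1^2+x_2^2$ and

$$h=(R-4)^2-1+\theta(x_3^2).$$

The obstacle is a solid ring, $U=\operatorname{Int}(\mathcal C)$, and $h$ is admissible for $\varepsilon=1/2$. It is strict, because $|L_gh|^2=R\,(4(\partial_Rh)^2+(\partial_3h)^2)>0$ on $\partial\mathcal C$.

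Where $|x_3|<1$, the QP gives $\dot x_3=-(1+\lambda_1R)x_3$. A safe trajectory that starts with $|x_3|<1$ and $R>5$ therefore never passes the ring. This remains true if $p,\alpha,\gamma$ are switched or varied in time.

## 3 Closed-loop system behavior

In this section we bound the set of non-convergent states by a flux, and determine the sign of the nominal flux through an obstacle boundary.

### 3.1 Convergence from a flux estimate

**Proposition 1.** *Let $O$ be an open subset of a Euclidean space. Let $w$ be a smooth vector field on $O$, with flow $\Phi_t$ and forward lifetime $T(x)$. Let $\rho>0$ be smooth, with $S:=\operatorname{div}(\rho w)>0$.*

1. *For every measurable $F\ge0$,*
$$\int_OS(x)\int_0^{T(x)}F(\Phi_t(x))\,dt\,dx\le\int_O\rho F\,dx.\tag{5}$$
2. *Almost every trajectory has no limit point in $O$ as $t\to T(x)$.*
3. *Let $K$ be a compact domain with smooth boundary and outward normal $\mathbf n$, such that $0\in\operatorname{Int}(K)$ and $K\setminus\{0\}\subset O$. Let $B$ be the set of $x\in K\setminus\{0\}$ whose trajectory leaves $K$ or does not tend to $0$. Then*
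$$\int_BS\,dx\le\int_{\partial K}[\rho\,w\cdot\mathbf n]_+.\tag{6}$$

*Proof.* Put $J_t(y)=\rho(\Phi_t(y))\det D\Phi_t(y)>0$. Liouville's formula gives

$$\partial_tJ_t(y)=S(\Phi_t(y))\det D\Phi_t(y).\tag{7}$$

Hence the integral of $S(\Phi_{-t}(y))\det D\Phi_{-t}(y)$ over the backward lifetime of $y$ is at most $J_0(y)=\rho(y)$. Tonelli's theorem and the substitution $y=\Phi_t(x)$ give (5).

Cover $O$ by the interiors of countably many closed balls contained in $O$. By (5), almost every trajectory spends finite time in each ball. A trajectory with a limit point in $O$ exists for all time. Since its speed is locally bounded, it spends infinite time in every neighborhood of that point. This proves 2).

By 2), almost every trajectory that stays in $K$ tends to $0$. To count those that leave, let $d$ be the distance to $K$, and for small $\tau>0$ put

$$F_\tau=\tau^{-1}[\nabla d\cdot w]_+\,\mathbf 1_{\{0<d<\tau\}}.$$

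A trajectory from $K$ that reaches $\{d=\tau\}$ has $\int F_\tau\,dt\ge1$. By (5), the integral of $S$ over these initial states is at most $\int\rho F_\tau\,dx$. As $\tau\downarrow0$, these sets increase to the set of states that leave $K$, and the bound tends to the right-hand side of (6). ∎

### 3.2 The flux of the nominal system

**Definition 3.** A *nominal pair* $(u_{nom},\rho)$ consists of a locally Lipschitz $u_{nom}$, smooth away from the origin and with $f'(0)=0$, and a smooth $\rho>0$ on $\mathbb R^n\setminus\{0\}$, such that:

- (N1) $S:=\operatorname{div}(\rho f')>0$ on $\mathbb R^n\setminus\{0\}$;
- (N2) there are increasing compact domains $D_j$ with smooth boundary, whose interiors cover $\mathbb R^n$, with $\int_{\partial D_j}[\rho f'\cdot\mathbf n]_+\to0$.

**Proposition 2.** *Under Assumption 1, the given $u_{nom}$ belongs to a nominal pair with $D_j=\{V\le j\}$.*

*Proof.* Choose a smooth $\beta$ on $(0,\infty)$ with $\beta(v)\gamma(v)>\max_{V=v}|\operatorname{div}f'|$, and put $\rho=\exp(-\int_1^V\beta)$. Then $S=\rho(\operatorname{div}f'-\beta(V)L_{f'}V)>0$. The field $f'$ points strictly inward on $\partial D_j$. ∎

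**Proposition 3.** *Let $(u_{nom},\rho)$ be a nominal pair. Let $\Sigma\subset\mathbb R^n\setminus\{0\}$ be a compact connected hypersurface, with unit normal $\nu$ pointing to the side that contains the origin. Then $\int_\Sigma\rho f'\cdot\nu>0$.*

*Proof.* Let $D$ be the compact domain bounded by $\Sigma$. If $0\notin D$, the integral equals $\int_DS\,dx>0$. If $0\in D$, then for large $j$ it equals

$$\int_{D_j\setminus D}S\,dx-\int_{\partial D_j}\rho f'\cdot\mathbf n.$$

The first term is positive and nondecreasing in $j$, so (N2) gives the claim. ∎

Thus the nominal flow points away from every obstacle on average, whatever its shape. The controller will redistribute this flux so that almost none of it points toward the obstacle.

## 4 A point-wise control formulation

### 4.1 Redistributing flux with the available inputs

**Lemma 1.** *Under Assumption 3, there is a linear differential operator $\mathcal D$ of order at most $r-1$, with smooth coefficients, from vector fields to $\mathbb R^m$-valued functions, with the following property. For every smooth $Y$ on an open set, $g\,\mathcal DY-Y=\operatorname{Div}A$ there for some smooth skew-symmetric $A$. In particular, $\operatorname{div}(g\,\mathcal DY)=\operatorname{div}Y$.*

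*Proof.* Let the columns of $G$ be the brackets of length at most $r$. Write $Y$ as a combination of them with coefficient vector $G^\top(GG^\top)^{-1}Y$. Replace every term $a[g_i,Z]$ by

$$\operatorname{div}(aZ)\,g_i-\operatorname{div}(ag_i)\,Z.$$

By (1), this adds $\operatorname{Div}(a\,g_i\wedge Z)$ to the field. It shortens the bracket and differentiates the coefficient once. After $r-1$ rounds only multiples of $g_1,\dots,g_m$ remain, and their coefficients define $\mathcal DY$. ∎

Let $\mathcal Z$ be the space of smooth $z:\mathbb R^n\to\mathbb R^m$ with $\operatorname{div}(gz)=0$.

**Lemma 2.** *Let Assumption 3 hold. Let $\Sigma$ be a compact connected hypersurface with unit normal $\nu$, let $N$ be a neighborhood of $\Sigma$, and let $q\in C^\infty(\Sigma)$ satisfy $\int_\Sigma q>0$. For every $\delta>0$ there is $z\in\mathcal Z$, supported in $N$, with*

$$\int_\Sigma[q+\nu\cdot gz]_-<\delta.$$

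*If $q>0$ on $E:=\{x\in\Sigma:g^\top\nu=0\}$, then $z$ can be chosen with $q+\nu\cdot gz>0$ on all of $\Sigma$.*

*Proof.* Shrink $N$ to a tubular neighborhood. Let $d$ be the signed distance to $\Sigma$, and extend $\nu$ by $\nu=\nabla d$. We first show two facts.

*Fact 1: $E$ has measure zero in $\Sigma$.* This is known [22], and we recall the argument. Let $E^*$ be the set of Lebesgue density points of $E$. It has full measure in $E$. A smooth function on $\Sigma$ that vanishes on $E^*$ has zero differential there, since otherwise its zero set would be locally a null set.

Suppose that $X$ and $Z$ are tangent to $\Sigma$ at all points of $E^*$. Then $L_Xd$ and $L_Zd$ vanish on $E^*$, and hence so does $L_{[X,Z]}d=L_XL_Zd-L_ZL_Xd$. By induction, every bracket of the $g_i$ is tangent to $\Sigma$ on $E^*$. Assumption 3 forces $E^*=\emptyset$.

*Fact 2: If $\eta\in C^\infty(\Sigma)$ has zero integral and compact support in $\Sigma\setminus E$, then $\eta=\nu\cdot gz$ on $\Sigma$ for some $z\in\mathcal Z$ supported in $N$.* The field $X=gg^\top\nu$ satisfies $X\cdot\nu=|g^\top\nu|^2>0$ near $\operatorname{supp}\eta$. Flowing a small neighborhood of $\operatorname{supp}\eta$ in $\Sigma$ along $X$ for times $|t|<\tau$, with $\tau$ small, gives a flow box in $N$ that meets $\Sigma$ only at $t=0$. In this box, solve

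$$L_Xa+a\operatorname{div}X=0,\qquad a|_\Sigma=\eta/|g^\top\nu|^2.$$

Then $\operatorname{div}(aX)=0$. Let $\chi(t)$ have compact support in $(-\tau,\tau)$ and equal $1$ near $0$. Put $\tilde z=\chi a\,g^\top\nu$, extended by zero. Then $\nu\cdot g\tilde z=\eta$ on $\Sigma$, and $\operatorname{div}(g\tilde z)$ has compact support in $N\setminus\Sigma$.

By the divergence theorem, the integrals of $\operatorname{div}(g\tilde z)$ over the two components of $N\setminus\Sigma$ are $\pm\int_\Sigma\eta=0$. Hence $\operatorname{div}(g\tilde z)=\operatorname{div}Y$ for some $Y$ compactly supported in $N\setminus\Sigma$. Since $\mathcal D$ does not enlarge supports, $z=\tilde z-\mathcal DY$ has the required properties.

By Fact 1, there is a smooth $\zeta:\Sigma\to[0,1]$, compactly supported in $\Sigma\setminus E$, with $\int(1-\zeta)|q|<\min\{\delta,\int q\}$. Then $\bar q:=\int\zeta q/\int\zeta>0$. Fact 2 with $\eta=\zeta(\bar q-q)$ gives

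$$q+\nu\cdot gz=\zeta\bar q+(1-\zeta)q,$$

whose negative part has integral less than $\delta$. If $q>0$ on $E$, take in addition $\zeta=1$ on the compact set $\{q\le0\}$. The right-hand side is then positive everywhere. ∎

The two lemmas also provide a nominal controller for nonholonomic systems that have no smooth CLF.

**Proposition 4.** *Under Assumptions 2 and 3, there is a nominal pair $u_{nom}=u_0+\kappa\mu$, $\rho=1/\kappa$, where $\kappa$ and $\kappa\mu$ are smooth on $\mathbb R^n$ and vanish at the origin.*

*Proof.* Let $Y=-x/|x|^{n+1}$. By Lemma 1, $g\,\mathcal DY$ has divergence $|x|^{-n-1}$ and positive inward flux through each sphere $|x|=j$. By Lemma 2, there is $z^j\in\mathcal Z$, supported in $\{||x|-j|<1/2\}$, with $\int_{|x|=j}[g(\mathcal DY+z^j)\cdot\mathbf n]_+<1/j$. Put $\mu=\mathcal DY+\sum_{j\ge1}z^j$. Choose a smooth $\kappa$, positive away from the origin and so flat there that $\kappa\mu$ extends smoothly by zero. Then $\rho f'=g\mu$ satisfies (N1) and (N2). ∎

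### 4.2 The controller

The following choices are made once, without reference to $h$.

The space $\mathcal Z$ is separable for locally uniform convergence. Let $z_0,z_1,\dots$ list a countable dense subset, with each element repeated infinitely often. Define

$$A_k(x)=\Big(\int_0^1t^{n-2}(gz_k)(tx)\,dt\Big)\wedge x.$$

By (1), $\operatorname{Div}A_k=\int_0^1\frac{d}{dt}\big(t^{n-1}(gz_k)(tx)\big)dt=gz_k$.

Let $\varphi_k$ be smooth, compactly supported in $(2^{-k-1}\varepsilon,2^{-k}\varepsilon)$, and equal to $1$ near the midpoint $s_k$ of that interval. Given a nominal pair, define on $\operatorname{Int}(\mathcal C)$

$$c_h=\sum_{k\ge0}\Big(\varphi_k(h)\,z_k+\mathcal D\big(\varphi_k'(h)A_k\nabla h\big)\Big),\qquad u^\star=u_{nom}+\frac{c_h}{\rho}.\tag{8}$$

At most one term is nonzero at any state. All terms vanish near the origin, where we set $u^\star=u_{nom}$. Since $\mathcal D$ has order at most $r-1$, the controller is point-wise of order $r$.

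**Theorem 1.** *Let Assumption 3 hold, and let $(u_{nom},\rho)$ be a nominal pair, which exists under Assumption 1 or 2. For every admissible $h$, the controller (8) has the following properties:*

1. *it is smooth on $\operatorname{Int}(\mathcal C)\setminus\{0\}$ and equals $u_{nom}$ where $h\ge\varepsilon$;*
2. *from almost every state in $U$, the trajectory stays in a compact subset of $U$ and converges to the origin;*
3. *every equilibrium in $\operatorname{Int}(\mathcal C)\setminus\{0\}$ is linearly unstable.*

*If the pair is that of Proposition 2, then moreover:*

4. *the origin is locally asymptotically stable;*
5. *if $h$ is strict, every trajectory from $U$ stays in a compact subset of $U$.*

*Proof.* Property 1) is immediate, and 4) follows from it because $h(0)>\varepsilon$.

Let $w=f+gu^\star$. Since $\operatorname{Div}(\varphi_k(h)A_k)=\varphi_k(h)gz_k+\varphi_k'(h)A_k\nabla h$, Lemma 1 gives

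$$\operatorname{div}(gc_h)=\sum_k\operatorname{div}\operatorname{Div}(\varphi_k(h)A_k)=0.$$

Therefore, for every $h$,

$$\operatorname{div}(\rho w)=S>0\ \text{ on }\operatorname{Int}(\mathcal C)\setminus\{0\},\qquad \rho w=\rho f'+gz_k\ \text{ on }\{h=s_k\}.\tag{9}$$

At an equilibrium $x\ne0$ we get $\operatorname{tr}Dw=S/\rho>0$, which proves 3).

*Proof of 2).* Put $\nu=\nabla h/|\nabla h|$. The set $\partial U$ is a finite union of compact connected hypersurfaces. The connected set $U$ lies on one side of each, and $\nu$ points to that side. By Proposition 3, the function $q=\rho f'\cdot\nu$ has positive integral over each of them.

Fix $\delta>0$. Apply Lemma 2 in disjoint neighborhoods of these hypersurfaces and add the results. This gives $z\in\mathcal Z$ with

$$\int_{\partial U}[(\rho f'+gz)\cdot\nu]_-<\delta.\tag{10}$$

The inequality is stable under uniformly small changes of $z$ on $\partial U$. We may thus assume that $z=z_k$ for all $k$ in an infinite set $I$.

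Because $0$ is a regular value and $\{0\le h\le\varepsilon\}$ is compact, the flow of $\nabla h/|\nabla h|^2$ maps $\partial U$ onto $\Sigma_s:=U\cap\{h=s\}$ for small $s>0$. These maps tend to the identity in $C^1$ as $s\to0$. By (9) and (10),

$$\int_{\Sigma_{s_k}}[\rho w\cdot\nu]_-<\delta\qquad\text{for all large }k\in I.\tag{11}$$

Take $j$ so large that $\operatorname{Int}(D_j)$ contains the origin and $\{0\le h\le\varepsilon\}$, and that the integral in (N2) is less than $\delta$. The set

$$K=\{x\in U\cap D_j:h(x)\ge s_k\}$$

is a compact domain whose boundary is the disjoint union of $\Sigma_{s_k}$ and $U\cap\partial D_j$. On the first part $\mathbf n=-\nu$, and on the second $w=f'$. Hence the right-hand side of (6), with $O=U\setminus\{0\}$, is less than $2\delta$.

Any compact subset of $U$ lies in such a $K$. The integral of $S$ over the states of that subset for which 2) fails is therefore at most $2\delta$. Since $\delta$ is arbitrary and $S>0$, these states form a null set. The origin is not reached in finite time, because $w$ is locally Lipschitz and $w(0)=0$.

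*Proof of 5).* At points of $\partial U$ with $g^\top\nu=0$ we have $q=\rho L_fh/|\nabla h|>0$. By the last part of Lemma 2, we can replace (10) by $(\rho f'+gz)\cdot\nu>0$ on $\partial U$. This is again stable under small changes of $z$, and it persists near $\partial U$. Thus $w$ points strictly into $K$ along $\Sigma_{s_k}$ for large $k\in I$. It also does so along $U\cap\{V=j\}$. The compact sets $K$ are therefore forward invariant, and they cover $U$. ∎

**Remark 1.** In the setting of 5), the region of attraction of the origin is contractible. The exceptional null set is thus unavoidable whenever $U$ is not contractible; compare [8].

**Remark 2.** In the same setting there is a rate that does not depend on the shape of the obstacles. Let $0<b<c$ with $\{0\le h\le\varepsilon\}\subset\{V<c\}$, and put $a=\min_{b\le V\le c}S/\rho$. Let $E_t$ be the set of states in $U\cap\{V\le c\}$ that have not entered $\{V<b\}$ by time $t$. By (7), $J_t\ge e^{at}\rho$ on $E_t$, so

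$$\int_{E_t}\rho\,dx\le e^{-at}\int_{b\le V\le c}\rho\,dx.$$

This uniformity relies on large inputs near $\partial\mathcal C$. The controller (8) need not be bounded there and need not satisfy (3).

**Example 2.** For system (4), $[g_1,g_2]=(0,0,2)^\top$, so $r=2$. The function $\rho=|x|^{-4}$ satisfies (N1) and is a constant multiple of one constructed in Proposition 2. We can take

$$\mathcal DY=\big(Y_1+L_{g_2}b,\ Y_2-L_{g_1}b\big),\qquad b=\tfrac12(Y_3+x_2Y_1-x_1Y_2).$$

The controller (8) then uses $x$, $h$, $\nabla h$ and $\nabla^2h$. For the ring of Example 1, all trajectories from $\operatorname{Int}(\mathcal C)$ are safe and almost all converge. The same controller works on $U$ for every other strict admissible $h$.

### 4.3 The barrier inequality and input bounds

Let Assumption 2 hold. Let $\mathcal U\subset\mathbb R^m$ be a convex polyhedron that contains $u_0(x)$ in its interior for all $x$. We now slow down the motion without changing its orbits.

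Write $c_h=c(x,\xi)$, where $\xi$ collects the value $s=h(x)$ and the derivatives of $h$ up to order $r$. The function $c$ is smooth for $s>0$. Choose a smooth $\sigma:(0,\infty)\to(0,1]$, equal to $1$ on $[\varepsilon,\infty)$, such that $\sigma$ and $\sigma c$ extend smoothly by zero to $s\le0$, and

$$\sigma(s)(1+|c|)=o(\alpha(s))\quad\text{as }s\downarrow0,\text{ uniformly for bounded }(x,\xi).\tag{12}$$

To obtain $\sigma$, take a smooth partition of unity $\chi_k$ on $(0,\infty)$, with $\chi_0$ supported in $(\varepsilon/2,\infty)$ and $\chi_k$ in $(2^{-k-1}\varepsilon,2^{-k+1}\varepsilon)$ for $k\ge1$. Put $\sigma=\chi_0+\sum_{k\ge1}\omega_k\chi_k$. Choose $\omega_k\in(0,1]$ so small that $\omega_k\chi_k$ and $\omega_k\chi_kc$ have $C^k$ norm at most $2^{-k}\min\{1,\alpha(2^{-k-1}\varepsilon)\}$ on $\{|(x,\xi)|\le k\}$.

On $\operatorname{Int}(\mathcal C)$, solve the scalar program

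$$\min_{\lambda\ge0}\ (\lambda-\sigma(h))^2\quad\text{s.t.}\quad u=u_0+\lambda(u^\star-u_0)\ \text{ satisfies (3) and }u\in\mathcal U,\tag{13}$$

and apply the resulting $u$. On $\partial\mathcal C$, apply $u_0$.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and take any nominal pair. For every admissible $h$, the point-wise controller (13) has the following properties:*

1. *it is locally Lipschitz on $\mathcal C$, takes values in $\mathcal U$, satisfies (3), and renders $\mathcal C$ forward invariant;*
2. *it equals $u_{nom}$ wherever $h\ge\varepsilon$ and $u_{nom}$ satisfies the constraints;*
3. *almost every trajectory from $U$ converges to the origin;*
4. *with the pair of Proposition 2, the origin is locally asymptotically stable.*

*Proof.* The closed loop is $\dot x=\lambda w$. Each constraint in (13) has the form $\lambda a_i(x)\le b_i(x)$, where $a_i$ and $b_i$ are locally Lipschitz and $b_i>0$ on $\operatorname{Int}(\mathcal C)$. Hence

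$$\lambda=1\big/\max\{1/\sigma(h),\ \max_ia_i/b_i\}$$

is positive and locally Lipschitz there. Property 2) follows.

By (12) and compactness, no constraint is active at interior points near $\partial\mathcal C$. There $u=u_0+\sigma(h)(u^\star-u_0)$, which is smooth up to the boundary. The closed-loop field vanishes on $\partial\mathcal C$, and uniqueness of solutions gives 1).

On each compact subset of $U$, the factor $\lambda$ is bounded away from zero. Properties 3) and 4) therefore follow from Theorem 1 by a change of time. ∎

**Remark 3.** Under (13), the points of $\partial\mathcal C$ are equilibria, but at most a null subset of $U$ approaches them. The rate in Remark 2 is lost. Any further barrier function that is positive on $\mathcal C$ adds a constraint of the same form to (13), and the proof is unchanged. Several CBFs can thus be enforced together, with $h$ an admissible smooth function lying strictly below their minimum.

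We next allow the input to be an acceleration, with obstacles that constrain only the configuration.

**Corollary 1.** *Let $g$ satisfy Assumption 3, and consider $\dot x=g(x)v$, $\dot v=u$ with unconstrained $u$. There is one static controller, depending on $x$, $v$ and the derivatives of $h$ at $x$ up to order $r+1$, with the following property. For every admissible $h$ with $\mathcal C$ compact, it is smooth on $O=(U\setminus\{0\})\times\mathbb R^m$, all trajectories from $O$ stay in $O$ for all time, and almost all of them satisfy $(x,v)\to0$.*

*Proof.* Take $\kappa$ and $\mu$ from Proposition 4 with $f=0$ and $u_0=0$, and write $\sigma$ for $\sigma(h(x))$. On $O$, replace $v$ by a coordinate $e$, and choose $u$ to impose the dynamics of $e$, as follows:

$$v=\sigma\kappa\,(\mu+c_h+\sigma e),\qquad \dot e_i=\sigma\kappa\operatorname{div}(\sigma g_i).$$

This determines $u$ as a function of the stated form. The field in $(x,e)$ is smooth on $\mathcal C\times\mathbb R^m$ and vanishes when $x\in\partial\mathcal C\cup\{0\}$. Also, $\dot e$ is bounded. Hence trajectories stay in $O$ for all time.

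Let $\Gamma(e)$ be the standard Gaussian density, and put $\tilde\rho=\Gamma/(\sigma\kappa)$. Since $\partial\Gamma/\partial e_i=-e_i\Gamma$, the divergence of $\tilde\rho\,(\dot x,\dot e)$ is

$$\Gamma\Big(S+\sum_ie_i\operatorname{div}(\sigma g_i)\Big)-\sum_ie_i\Gamma\operatorname{div}(\sigma g_i)=\Gamma S>0.$$

We have $\int_O\tilde\rho\,|\dot e|<\infty$. By (5), $e(t)$ converges along almost every trajectory.

Let $K=\{x\in U:h\ge s_k\}$ with $k$ as in (11). Apply (5) to $F_\tau$, with $\dot x$ in place of $w$. The integral of $\Gamma S$ over the states that leave $K\times\mathbb R^m$ is then at most $\delta+M\sigma(s_k)$, with $M$ independent of $k$. Letting $k\to\infty$ and $\delta\to0$ shows that $x(t)$ stays in a compact subset of $U$ along almost every trajectory.

Part 2) of Proposition 1 now gives $x(t)\to0$ for almost every initial state. Finally $v\to0$, because $e$ is bounded and $\kappa$ and $\kappa\mu$ vanish at the origin. ∎

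## 5 Necessity of the bracket condition

If the inputs are not bracket generating, the drift can force a choice that cannot be undone. We exploit this with the familiar device of two environments that look alike until it is too late.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\Delta$ has constant rank and is spanned by brackets of bounded length. Suppose also that the Lie algebra generated by $f,g_1,\dots,g_m$ has rank $n$ at some point. Then the following are equivalent:*

1. *$\Delta(x)=\mathbb R^n$ for all $x$;*
2. *there is a complete point-wise controller;*
3. *there is a complete local strategy.*

*Proof.* Theorem 1 shows that 1) implies 2), and 2) implies 3). Suppose that 1) fails.

*Coordinates.* Since $n\ge2$, the rank assumption excludes $g\equiv0$, so $\Delta$ has positive rank. Since $\Delta$ is involutive, the same assumption gives a point $x^*\ne0$ with $f(x^*)\notin\Delta(x^*)$. Some input field, say $g_1$, is nonzero at $x^*$.

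By the Frobenius theorem, there is a function $\ell$ near $x^*$ with $\ell(x^*)=0$, $L_g\ell=0$ and $L_f\ell>0$. Thus $\ell$ increases under every input. On $\{\ell=0\}$, choose coordinates $y\in\mathbb R^{n-1}$ centered at $x^*$ in which $g_1=\partial/\partial y_1$. Extend $y$ to be constant along the trajectories of $f'$.

Rescale $\ell$ and then $y$ by positive constants, so that the chart contains $Q=\{|y|\le5,\ |\ell|\le5\}$, $0\notin Q$, and

$$\max_{Q\cap\{\ell=5\}}V<\min_{Q\cap\{\ell\le4\}}V.\tag{14}$$

This is possible because $V$ strictly decreases along the line $y=0$.

*Two obstacles.* Let $\mathbf e=(1,0,\dots,0)\in\mathbb R^{n-1}$. In the chart, define a block, a chamber, two tunnels and two plugs:

$$B=\{|y|\le3,\ -1\le\ell\le3\},\qquad H=\{|y|<2,\ |\ell|<\tfrac12\},$$

$$T_\pm=\{|y\mp\mathbf e|<\tfrac12,\ \ell>0\},\qquad P_\pm=\overline{T_\pm}\cap\{2\le\ell\le3\}.$$

The walls are $W=B\setminus(H\cup T_+\cup T_-)$. Let $b_0,b_+,b_-$ be smooth nonnegative functions, equal to $1$ on $W,P_+,P_-$ respectively and supported within chart distance $1/10$ of these sets. Put

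$$h_\pm=2\varepsilon\big(1-M(b_0+b_\mp)\big).$$

By Sard's theorem, we can choose $M>1$ so that both functions are admissible. For $h_\pm$, the tunnel $T_\pm$ is open and $T_\mp$ is plugged. Moreover, $h_+=h_-$ on $Q\cap\{\ell<3/2\}$.

*States near $x^*$ can be steered in both cases.* A large input along $\pm g_1$, applied for a short time, moves $x^*$ to a point near $(y,\ell)=(\pm\mathbf e,0)$. The path stays within distance $1/10$ of the straight segment. The same input does so for all states in a small ball $\mathcal B$ around $x^*$.

The nominal controller then carries the state through $T_\pm$ to $\{\ell=5\}$. By (14), the state converges to the origin without returning to the obstacle. We have $h_\pm=2\varepsilon$ along the whole trajectory.

*No local strategy succeeds in both cases.* Suppose that, from some $x_0\in\mathcal B$, a local strategy is safe and convergent for both $h_+$ and $h_-$. Each trajectory avoids $W$ and must leave $B$, so it reaches $\{\ell=1\}$ inside a tunnel. By locality, the two trajectories agree up to that time.

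For one of the two functions, this tunnel is plugged. The corresponding trajectory cannot cross the walls or the plug, and it cannot return to $H$ because $\ell$ increases. It never leaves $B$, which is a contradiction.

Thus every $x_0\in\mathcal B$ fails for $h_+$ or for $h_-$. The two sets of failures cannot both be null, so 3) fails. ∎

In particular, a controllable linear system with $n\ge2$ has a complete local strategy if and only if it is fully actuated. The functions $h_\pm$ in the proof need not be CBFs. The next example shows that restricting to strict CBFs does not remove the obstruction in general.

**Example 3.** Consider $\dot y=v$, $\dot v=u$ with $y\in\mathbb R^2$, and let $a_0(y)=(3-y_1,\ y_2-y_2^3)$. Choose smooth planar fields $a_\pm$ such that:

- $a_\pm=a_0$ near $([2,4]\times[-2,2])\cap\{\pm y_2\le1/2\}$;
- $a_\pm=-y$ for $|y|\le1$ and for $|y|\ge10$;
- the integral curve of $a_\pm$ from $(3,\pm1/2)$ converges to $0$ within $\{|y|<10\}$.

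With $\theta$ from Example 1, put

$$h_\pm=32\varepsilon\big(\tfrac1{16}-|v-a_\pm(y)|^2-\theta(|y|^2/100)\big).$$

At boundary points with $L_gh_\pm=0$ we have $v=-y$ and $\theta'>0$, so $L_fh_\pm>0$. Both functions are admissible and strict, and their safety sets are compact.

States near $y=(3,0)$, $v=0$ can be moved slowly to $y=(3,\pm1/10)$, $v=a_0(y)$. They can then follow $v=a_\pm(y)$ to the origin, with $h_\pm>0$ throughout.

However, safety forces $|\dot y-a_\pm(y)|\le1/4$. The position can therefore leave $[2,4]\times[-1/2,1/2]$ only through its top or bottom side, and $h_+=h_-$ near this rectangle. For $h_+$, the rectangle $[2,4]\times[-2,-1/2]$ cannot be left. For $h_-$, the same is true of $[2,4]\times[1/2,2]$. As before, every local strategy fails on a non-null set for one of the two functions. Unlike in Corollary 1, the constraint here involves the velocity.

Some questions remain open. We do not know whether the dense family in (8) can be replaced by a closed-form expression, or whether first derivatives of $h$ suffice when $r\ge2$. We also have no bound on the convergence time under (13), and no characterization when the rank of $\Delta$ varies.

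## 6 Conclusion

For systems with bracket-generating inputs and either a CLF or a cancellable drift, one static point-wise controller gives safe convergence from almost every state in the safe component of the origin, for every admissible barrier function. With a cancellable drift, it can also satisfy the CBF inequality and input bounds. For systems with a CLF, and under the regularity and accessibility assumptions of Theorem 3, the bracket condition is necessary as well. Within that class, memory, switching and time variation do not enlarge the set of systems that admit a complete local design.
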